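\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\alg}{\texttt{FedCascade}}
\title{Round Complexity in Federated Learning:\\ Paying for Heterogeneity, Not for Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many communication rounds a convex federated learning (FL) problem requires when clients can compute locally. To every instance we attach a modulus $\omega(s)$, which measures how much the clients' gradient corrections vary over the points where the global gradient has norm at most $s$. We develop an algorithm, \alg, that reaches gradient norm $\eps$ in $\tilde O(1+\sup_{s\ge\eps}\omega(s)/s)$ rounds. It needs no similarity assumption and no knowledge of $\omega$, and the smoothness constant enters only through logarithms. For strongly convex objectives with condition number $\kappa$, it converges linearly to the exact minimizer in $O((1+B_*)\log^{3/2}(2\kappa)\log(1/\eps))$ rounds. Here $B_*$ is the gradient dissimilarity constant measured relative to the optimum. It is never larger than $\sqrt\kappa$, and it stays bounded on non-quadratic problems whose clients have very different gradients and Hessians. Both results extend to monotone operators. We then prove that the rate is optimal, up to logarithms, under \emph{every} concave bound on $\omega$, among randomized first-order algorithms with any finite number of local steps. Finally, we show that these savings are compatible with near-optimal local computation.
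\end{abstract}

\section{Introduction}
In federated learning \cite{mcmahan}, $m$ clients and a server cooperate to solve
\begin{equation}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\label{eq:problem}
\end{equation}
where only client $i$ can access $f_i$. Communication is the scarce resource, so clients take many local steps between rounds. When the $f_i$ differ, these steps drift towards different points. Mitra, Jaafar, Pappas and Hassani \cite{fedlin} showed that a gradient correction removes the resulting bias. For smooth and strongly convex losses, their algorithm \texttt{FedLin} converges to the exact minimizer in $O(\kappa\log(1/\eps))$ rounds. This is also the rate of gradient descent without local steps, and they proved that \texttt{FedLin} gains nothing from extra steps on some instances. They asked for classes of problems on which local work provably helps, for methods that respond to the actual level of heterogeneity, and for lower bounds that apply to all algorithms.

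The worst case is now understood. Local methods attain $O(\sqrt\kappa\log(1/\eps))$ rounds \cite{fedsplit,proxskip}, which matches the lower bound of \cite{arjevani}. However, Nesterov's method attains the same rate with one gradient per round. Bounding the heterogeneity at the optimum does not change this conclusion \cite{patel}. Bounding it uniformly does \cite{wps}, but forces quadratic clients to have identical Hessians \cite{patel}. The widely used condition
\begin{equation}
\frac1m\sum_{i=1}^m\|\nabla f_i(x)\|^2\le B^2\|\nabla f(x)\|^2+G^2\qquad\text{for all }x
\label{eq:bgd}
\end{equation}
lies between these extremes, and the round bounds obtained from it in \cite{fedprox,scaffold,fedlin} are polynomial in the smoothness constant. Rather than examine one more assumption, we address the following questions.
\begin{itemize}
\item Can exact linear convergence be achieved at a rate set by the heterogeneity of the instance, with its conditioning handled locally?
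\item Is there one formula that gives the round complexity under any bound on first-order heterogeneity, and one algorithm that attains it?
\end{itemize}

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{A Guarantee for Every Instance:} We introduce the heterogeneity modulus $\omega$ and the algorithm \alg. Up to logarithms, it reduces the gradient norm from $s$ to $s/2$ in $1+\omega(s)/s$ rounds, without knowing $\omega$; see Theorem \ref{thm:main}. The proof uses monotonicity alone, so it covers convex-concave saddle problems as well.
\item \textbf{Linear Convergence at the Rate of Heterogeneity:} For strongly convex $f$, Theorem \ref{thm:linear} replaces the factor $\sqrt\kappa$ by $(1+B_*)\log^{3/2}(2\kappa)$, where always $B_*\le\sqrt\kappa$. The losses need not be quadratic, and the local gradients at the optimum may be arbitrarily large. For bounded $B_*$, the dependence on $\kappa$ improves exponentially.
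\item \textbf{A Lower Bound for Every Modulus:} Theorem \ref{thm:lower} and Corollary \ref{cor:minimax} show that under a concave bound $\omega\le\bar\omega$, the round complexity is $\min\{\bar\omega(\eps)/\eps,\sqrt{LD/\eps}\}$ up to logarithms. Here $L$ is the smoothness constant and $D$ the initial distance. One logarithm is shown to be necessary.
\item \textbf{Local Work, Participation and Similarity:} A variant of \alg\ has near-optimal gradient complexity, and another contacts few clients; see Theorem \ref{thm:local}. Theorem \ref{thm:hybrid} extends the optimal rate under Hessian similarity to a weaker condition.
\end{itemize}

\subsection{Related Work}
\begin{itemize}
\item \textbf{When Local Work Helps:} The main positive theory assumes that the Hessians of $f_i$ and $f$ differ by at most $\delta$ \cite{dane}. For $\mu$-strongly convex problems, the optimal number of rounds is then of order $\sqrt{1+\delta/\mu}\,\log(1/\eps)$ \cite{arjevani,kovalev,sdane}. Sharp rates for \texttt{SCAFFOLD} under this assumption appear in \cite{tovmasyan}. These results give no improvement when $\delta$ is comparable to $L$. Communication sliding \cite{sliding} bounds the number of rounds through the norm of an optimal multiplier, but converges sublinearly and returns local models that agree only approximately. The trade-off between bias and conditioning for uncorrected local updates is determined in \cite{wang}. The closest classical antecedent of Theorem \ref{thm:linear} is the alternating direction implicit method \cite{adi}. By cycling through geometrically spaced parameters, it solves a linear system given as the sum of two \emph{commuting} positive definite matrices in $O(\log\kappa\log(1/\eps))$ steps.
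\item \textbf{Techniques We Build On:} Our correction term is that of \cite{dane,scaffold,fedlin}. Our inner loop is progressive hedging, or consensus ADMM \cite{hedging}, with a growing penalty as in \cite{cp}. Geometrically increasing regularization was used to make gradients small in \cite{smallgrad}, and for saddle problems in \cite{rain}. Accelerating on Moreau envelopes, as we do in Section \ref{sec:local}, appears in \cite{hanzely}. Our lower bound uses a chain split between two clients \cite{arjevani}, with geometric links as in \cite{patel}. Its treatment of randomized algorithms is in the spirit of \cite{graph,chewi}.
\end{itemize}

\subsection{Notation and Terminology}
We write $F_i=\nabla f_i$ and $F=\frac1m\sum_iF_i$. More generally, the $F_i:\R^d\to\R^d$ may be any \emph{monotone} maps, meaning that $\langle F_i(x)-F_i(y),x-y\rangle\ge0$. A map is $\mu$-strongly monotone if this inner product is at least $\mu\|x-y\|^2$. Throughout, each $F_i$ is monotone and $L$-Lipschitz, $F(x^*)=0$, and the initial model satisfies $\|\bar x_0-x^*\|\le D$. We take $0<\eps\le LD$ and set $\cB=\{x:\|x-\bar x_0\|\le3D\}$. If $F$ is $\mu$-strongly monotone, then $\kappa=L/\mu$.

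Bold letters denote tuples $\mathbf a=(a_1,\dots,a_m)$, with $\langle\mathbf a,\mathbf b\rangle=\frac1m\sum_i\langle a_i,b_i\rangle$ and the associated norm. A single vector is identified with a constant tuple. In one \emph{round} of our algorithms, the server broadcasts one vector and $O(1)$ scalars, and each client computes locally and returns one vector.

\section{Motivation}
\subsection{The Heterogeneity Modulus}
At a global model $x$, \texttt{FedLin} subtracts from the gradients of client $i$ the correction
\[
h_i(x)=F_i(x)-F(x).
\]
The ideal correction $\bh(x^*)$ is unknown. We measure how well it is determined by approximate stationarity, through the \emph{heterogeneity modulus}
\begin{equation}
\omega(s)=\sup\big\{\|\bh(x)-\bh(y)\|:\ x,y\in\cB,\ \|F(x)\|\le s,\ \|F(y)\|\le s\big\}.
\label{eq:modulus}
\end{equation}
When $F$ is strongly monotone, we also define the \emph{centered dissimilarity}
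\[
B_*=\sup_{x\ne x^*}\frac{\|\bh(x)-\bh(x^*)\|}{\|F(x)\|},\qquad\text{so that}\quad\omega(s)\le2B_*s.
\]
Both quantities are finite whenever they are defined. Neither changes if we add to the $f_i$ linear terms that sum to zero, however large these are.

\begin{proposition}\label{prop:examples}
Suppose each $f_i$ is convex and $L$-smooth.
\begin{enumerate}
\item[(i)] Always $\omega(s)\le\sqrt{12LDs}$. Under \eqref{eq:bgd}, also $\omega(s)\le2(Bs+G)$.
\end{enumerate}
Suppose in addition that $f$ is $\mu$-strongly convex.
\begin{enumerate}
\item[(ii)] Always $B_*\le\sqrt\kappa$.
\item[(iii)] If the $f_i$ are quadratic and \eqref{eq:bgd} holds with any finite $G$, then $B_*\le B$.
\item[(iv)] Let $f_i(x)=\sum_j\phi_{ij}(\langle o_j,x\rangle)+\psi_i(x)$, where $(o_j)$ is an orthonormal basis, the $\phi_{ij}$ are convex, and the $\psi_i$ are convex and $\delta$-smooth. Then $B_*\le\sqrt m+(1+\sqrt m)\sqrt{\delta/\mu}$.
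\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:examples}. The basis in (iv) need not be known to anyone. With $m=2$ and $\delta\le\mu$, that family has $B_*<4$. Yet its condition number, its Hessian dissimilarity relative to $\mu$, and its local gradients at $x^*$ can all be arbitrarily large.

\subsection{Why Correcting the Drift Is Not Enough}
Suppose $\|F(x)\|=s$ and the clients adopt the correction $\bh(x)$, whose error is at most $B_*s$. With $N$ rounds of a splitting method, one can hope to come within distance about $B_*s/(\mu N)$ of $x^*$, whatever the value of $L$. The natural next step is to recompute the correction there. But the accuracy of a correction depends on the \emph{gradient} at the new point, which may be as large as $\kappa B_*s/N$. The condition number has returned.

We therefore need to turn a point that is close to $x^*$ into a point with a small gradient, using only the old correction. Coming within distance $s/L$ of $x^*$ would be too expensive. Instead, we approach a moving target whose gradient stays small, at finer and finer spatial scales. Each scale costs the same number of rounds, and there are only logarithmically many scales.

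\section{Proposed Algorithm: \alg}
Algorithm \ref{alg:main} runs in phases. Phase $t$ starts from $\bar x_t\in\cB$ with $\|F(\bar x_t)\|\le s_t$, where $s_t=2^{-t}\|F(\bar x_0)\|$.

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bar x_0$, $L$, $D$, $\eps$
\For{$t=0,1,\dots$}
\State \textbf{if} $s_t\le\eps$ \textbf{then return} $\bar x_t$
\State Client $i$ sets $h_i\gets F_i(\bar x_t)-F(\bar x_t)$
\State $\ell\gets\lceil\log_2(4LD/s_t)\rceil$;\quad $\tau\gets s_t/(32\sqrt\ell)$;\quad $u_0\gets\bar x_0$
\For{$N=1,2,4,\dots$}\Comment{Trials}
\For{$k=0,\dots,\ell$}\Comment{Cascade}
\State $u_{k+1}\gets\textsc{Resolve}(u_k,\lambda_k,N)$, where $\lambda_k=2^ks_t/(4D)$
\State \textbf{if} $u_{k+1}\notin\cB$ \textbf{then} go to the next trial
\EndFor
\State \textbf{if} $\|F(u_{\ell+1})\|\le s_t/2$ \textbf{then} set $\bar x_{t+1}\gets u_{\ell+1}$ and go to the next phase
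\EndFor
\EndFor
\Procedure{Resolve}{$u,\lambda,N$}
\State $w^0\gets u$;\quad $v_i^0\gets h_i$
\For{$n=1,\dots,N$, with $\beta_n=\lambda n/3$}
\State Client $i$ finds $z_i^n$ with $\|F_i(z_i^n)-v_i^{n-1}+\lambda(z_i^n-u)+\beta_n(z_i^n-w^{n-1})\|\le\tau$
\State Server sets $w^n\gets\frac1m\sum_iz_i^n$;\quad client $i$ sets $v_i^n\gets v_i^{n-1}-\beta_n(z_i^n-w^n)$
\EndFor
\State \Return $w^N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textbf{Corrected Local Training:} \textsc{Resolve} approximates the solution of $F(y)+\lambda(y-u)=0$, which is a proximal step on the global objective. Each client solves a strongly monotone local problem to a tolerance that it can check. Clients may use different solvers and different numbers of steps.

\textbf{The Cascade:} The first proximal step is long, and its exact solution has a small gradient. Each later step doubles $\lambda$ and thereby halves the spatial error. The errors move the target, but their effects on its gradient add only in squares.

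\textbf{Adaptivity:} Success can be tested in one round, so doubling $N$ finds the effort that the instance requires.

\textbf{Restarted Version:} If $F$ is $\mu$-strongly monotone, we may run phase $t$ with $(\bar x_t,s_t/\mu)$ in place of $(\bar x_0,D)$ in lines 5--9, including in the definition of $\cB$.

\section{Convergence at the Rate of Heterogeneity}
Define
\[
\cH(\eps)=\sum_{t\ge0:\ s_t>\eps}\Big(1+\frac{\omega(s_t)}{s_t}\Big),\qquad \ell_\eps=\Big\lceil\log_2\frac{4LD}{\eps}\Big\rceil .
\]
Since $s_0\le LD$, the sum has at most $\ell_\eps$ terms.

\begin{theorem}[\textbf{Every monotone instance}]\label{thm:main}
\alg\ returns $\hat x\in\cB$ with $\|F(\hat x)\|\le\eps$ after at most $400\,\ell_\eps^{3/2}\,\cH(\eps)$ rounds. For problem \eqref{eq:problem} with convex $f_i$, it follows that $f(\hat x)-f(x^*)\le4D\eps$.
\end{theorem}

\begin{theorem}[\textbf{Linear convergence}]\label{thm:linear}
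Suppose $F$ is $\mu$-strongly monotone. Each phase of restarted \alg\ takes at most $400(1+2B_*)\lceil\log_2(4\kappa)\rceil^{3/2}$ rounds, and
\[
\mu\|\bar x_t-x^*\|\le\|F(\bar x_t)\|\le2^{-t}\|F(\bar x_0)\|.
\]
\end{theorem}
Both theorems are proved in Appendix \ref{app:upper}.

\textbf{Main Takeaways:} By Proposition \ref{prop:examples}, \alg\ is never slower than the accelerated rates $\sqrt{LD/\eps}$ and $\sqrt\kappa\log(1/\eps)$ by more than logarithmic factors. When $B_*$ is bounded, it needs only polylogarithmically many rounds. On the family in Proposition \ref{prop:examples}(iv), for instance, the guarantees of \cite{fedlin,scaffold,fedsplit,proxskip,kovalev,sdane} are all polynomial in $\kappa$ in the worst case.

It matters that $\omega$ measures the \emph{variation} of the corrections and not their size. Condition \eqref{eq:bgd} forces $G\ge\|\bh(x^*)\|$, and inserting it in Theorem \ref{thm:main} gives only the sublinear rate $\tilde O(B+G/\eps)$. Theorem \ref{thm:linear} has no such term, because each phase improves the correction used by the next.

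\subsection{The Price of Heterogeneity}
We use the intermittent communication model of \cite{graph}. An \emph{$R$-round algorithm with budget $Q$} may be randomized and makes at most $Q$ oracle queries in total. A query by client $i$ returns $f_i(x)$ and $\nabla f_i(x)$ at an arbitrary point $x$. This point may depend on all answers from earlier rounds and on that client's answers in the current round. The output is any function of all answers and the random seed. There is no span assumption and no limit on message length.

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $m$ be even, $B\ge60$, $LD/\eps\ge10B^2$ and $Q\ge1$. There is a dimension $d$, polynomial in $Q$ and $LD/\eps$, with the following property. For every $R$-round algorithm with budget $Q$ and
\[
R\le\frac{B}{180}\log_2\frac{LD}{5B^2\eps},
\]
there is an instance on which its output satisfies $\|\nabla f(\hat x)\|>\eps$ with probability at least $1/2$. In this instance each $f_i$ is $L$-smooth and $(3\eps/D)$-strongly convex, $\|\bar x_0-x^*\|\le D$, $\|\nabla f(\bar x_0)\|\le3\eps$, $B_*\le B$, and $\omega(s)\le B\min\{s,\eps\}$ for all $s$.
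\end{theorem}

Call $\bar\omega:(0,\infty)\to(0,\infty)$ \emph{admissible} if $\bar\omega(s)$ is nondecreasing and $\bar\omega(s)/s$ is nonincreasing. Every positive concave function is admissible. Let $R^*(\eps)$ be the least $R$ with the following property: for some budget $Q$ and in every dimension, an $R$-round algorithm reaches $\|\nabla f\|\le\eps$ with probability at least $2/3$ on all convex $L$-smooth instances with $\|\bar x_0-x^*\|\le D$ and $\omega\le\bar\omega$.

\begin{corollary}[\textbf{Round complexity under any modulus}]\label{cor:minimax}
Let $m$ be even and $\bar\omega$ admissible, and put $B_\eps=\min\{\bar\omega(\eps)/\eps,\sqrt{LD/\eps}\}$. If $B_\eps\ge240$, then
\[
\frac{B_\eps}{720}\log_2\frac{3LD}{B_\eps^2\eps}\ \le\ R^*(\eps)\ \le\ 400(1+4B_\eps)\,\ell_\eps^{5/2}.
\]
The upper bound holds for all $m$ and all $B_\eps$.
\end{corollary}
The proofs are in Appendix \ref{app:lower}.

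\textbf{Main Takeaways:} Up to logarithms, local work improves on accelerated gradient descent over such a class exactly when $\bar\omega(\eps)\ll\sqrt{LD\eps}$. The same algorithm is near-optimal for all these classes at once. Moreover, for $\kappa\ge4B^2$, reducing the gradient by a constant factor when $B_*\le B$ can require $\Omega(B\log(\kappa/B^2))$ rounds, while $O(B\log^{3/2}\kappa)$ rounds suffice. Thus $\kappa$ cannot be removed from Theorem \ref{thm:linear} altogether. These are worst-case statements about classes; a particular instance may be easier than its modulus suggests.

\section{Impact of Limited Computation and Participation}\label{sec:local}
We next bound the clients' effort. A \emph{contact} is an exchange of $O(1)$ vectors between the server and one client. In this section, $\tilde O$ hides fixed powers of $\ell_\eps$.

\begin{theorem}[\textbf{Local steps and contacts}]\label{thm:local}
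Suppose each $f_i$ is convex and $L_i$-smooth, with $L_i\le L$. By replacing \textsc{Resolve}, one obtains algorithms that reach $\|\nabla f\|\le\eps$ with either of the following guarantees.
\begin{enumerate}
\item[(a)] There are $\tilde O(\cH(\eps))$ rounds, and client $i$ computes $\tilde O\big(\cH(\eps)+\sqrt{L_iD/\eps}\big)$ gradients in total.
\item[(b)] If clients evaluate their proximal maps exactly, the expected number of contacts is $\tilde O\big(m+\sqrt m\,\cH(\eps)\big)$.
\end{enumerate}
If $f$ is $\mu$-strongly convex, the same bounds hold for each restarted phase, with $1+B_*$, $1/\mu$ and $\log(4\kappa)$ in place of $\cH(\eps)$, $D/\eps$ and $\ell_\eps$.
\end{theorem}
\begin{proof}See Appendix \ref{app:local}.\end{proof}

\textbf{Main Takeaways:} Since $\cH(\eps)=O(\sqrt{LD/\eps})$, no client works more than it would under Nesterov's method, up to logarithms. Heterogeneity determines the communication, and each client's own conditioning determines its additional computation.

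\section{Impact of Hessian Similarity}
The modulus does not record that \emph{nearby} points may have similar corrections. This second kind of similarity can be combined with the first.

\begin{theorem}[\textbf{Relative Hessian similarity}]\label{thm:hybrid}
Suppose each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. Suppose that, for known $B\ge1$ and $\delta\in[0,L]$,
\[
\|\bh(x)-\bh(y)\|\le B\|\nabla f(x)-\nabla f(y)\|+\delta\|x-y\|\qquad\text{for all }x,y.
\]
Then the distance to $x^*$ can be halved in $O\big((B+\sqrt{B\delta/\mu})\log^{5/2}(2\kappa)\big)$ rounds.
\end{theorem}
\begin{proof}See Appendix \ref{app:hybrid}.\end{proof}

\textbf{Main Takeaways:} Ordinary Hessian similarity is the same condition without its first term. Its optimal rate therefore survives, up to logarithms, when clients also disagree by a constant multiple of the global curvature.

\section{Conclusions and Open Problems}
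We showed that local computation can absorb the conditioning of a convex federated problem, leaving a communication cost set by the heterogeneity modulus. Several questions remain.
\begin{itemize}
\item Our bounds match only up to logarithms. Can the cost of $t$ halvings in Theorem \ref{thm:linear} be reduced to $O((1+B_*)(t+\log\kappa))$?
\item We assumed exact gradients. What is the best sample complexity compatible with these round bounds when gradients are noisy?
\item What is the round complexity if an additive constant is allowed in the condition of Theorem \ref{thm:hybrid}? Acceleration accumulates the resulting errors, and we do not know whether this is avoidable.
\end{itemize}

\appendix
\section{Useful Results and Facts}
Centering a tuple does not increase its norm. Hence
\begin{equation}
\|\bh(x)-\bh(y)\|^2\le\frac1m\sum_i\|F_i(x)-F_i(y)\|^2\le L^2\|x-y\|^2.
\label{eq:center}
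\end{equation}
For convex $L$-smooth $f_i$, co-coercivity bounds the middle expression and gives
\begin{equation}
\|\bh(x)-\bh(y)\|^2\le L\langle F(x)-F(y),x-y\rangle.
\label{eq:coco}
\end{equation}
For $\lambda>0$, the equation $F(y)+\lambda(y-u)=0$ has a unique solution $y=J_\lambda(u)$, because its left side is Lipschitz and strongly monotone. Monotonicity gives $\langle u-y,y-x^*\rangle\ge0$, so
\begin{equation}
\|y-x^*\|^2+\|u-y\|^2\le\|u-x^*\|^2.
\label{eq:firm}
\end{equation}

The following published results are used only for Theorems \ref{thm:local} and \ref{thm:hybrid}.
\begin{itemize}
\item (\textbf{Inexact acceleration}; from \cite[Proposition 4]{schmidt}.) Let $\Psi$ be $\lambda$-strongly convex and $C\lambda$-smooth, with minimizer $w^\circ$. Nesterov's constant-momentum method, run with gradient errors of norm at most $\tau'$, satisfies
\begin{equation}
\|w_j-w^\circ\|\le\sqrt{2C}\,(1-C^{-1/2})^{j/2}\|w_0-w^\circ\|+4\sqrt C\,\tau'/\lambda.
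\label{eq:agd}
\end{equation}
\item (\textbf{Finite sums} \cite{katyusha}.) Let $\Psi$ be an average of $m$ convex $\Lambda$-smooth functions plus $\frac\lambda2\|\cdot-u\|^2$. For $\rho\le1/2$, Katyusha multiplies the expected suboptimality by at most $\rho$ using $O((m+\sqrt{m\Lambda/\lambda})\log(1/\rho))$ component gradients.
\item (\textbf{Accelerated proximal point} \cite{ms}.) Let $f$ be convex and differentiable. Suppose an oracle, given $u$, returns $x$ and $\nabla f(x)$ with $\|\nabla f(x)+\lambda(x-u)\|\le\frac\lambda2\|x-u\|$. Starting from $x_0$, $k$ oracle calls suffice to find $x_k$ with $f(x_k)-f(x^*)\le2\lambda\|x_0-x^*\|^2/k^2$.
\end{itemize}

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}
(i) For $x,y$ as in \eqref{eq:modulus}, the right side of \eqref{eq:coco} is at most $L\cdot2s\cdot6D$. Under \eqref{eq:bgd}, both $\|\bh(x)\|$ and $\|\bh(y)\|$ are at most $Bs+G$.

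(ii) Apply \eqref{eq:coco} with $y=x^*$, and use $\|x-x^*\|\le\|F(x)\|/\mu$.

(iii) Let $A_i$ be the Hessians and $A$ their average. Apply \eqref{eq:bgd} at $x^*+rv$, divide by $r^2$, and let $r\to\infty$. This gives $\frac1m\sum_i\|A_iv\|^2\le B^2\|Av\|^2$. Now take $v=x-x^*$ and use \eqref{eq:center}.

(iv) Write $F_i(x)-F_i(x^*)=a_i+b_i$, where $a_i$ comes from the separable part and $b_i$ from $\psi_i$. Let $\bar a$ and $\bar b$ be the averages. For fixed $j$, the numbers $\langle o_j,a_i\rangle$ are all nonnegative or all nonpositive. Hence $\|\mathbf a\|\le\sqrt m\,\|\bar a\|\le\sqrt m\,(\|F(x)\|+\|\mathbf b\|)$. Co-coercivity and $\langle\bar a,x-x^*\rangle\ge0$ give
\[
\|\mathbf b\|^2\le\delta\langle\bar b,x-x^*\rangle\le\delta\langle F(x),x-x^*\rangle\le(\delta/\mu)\|F(x)\|^2.
\]
Finally, $\|\bh(x)-\bh(x^*)\|\le\|\mathbf a\|+\|\mathbf b\|$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:linear}: Analysis of \alg}\label{app:upper}
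Fix a phase. Write $s=s_t$ and $\bh=\bh(\bar x_t)$, and note that $\ell\ge2$. We first show that the accuracy of \textsc{Resolve} depends on the heterogeneity at a single point, the exact solution. In particular, it does not depend on $L$, or on where the local iterates travel.

\begin{lemma}\label{lem:resolve}
Let $y=J_\lambda(u)$. The output $w$ of $\textsc{Resolve}(u,\lambda,N)$ satisfies
\begin{equation}
\lambda\|w-y\|\le\frac{\|F(y)\|+3\|\bh-\bh(y)\|}{N}+2\tau.
\label{eq:resolve}
\end{equation}
\end{lemma}
\begin{proof}
The map $T_i(z)=F_i(z)+\lambda(z-u)$ is $\lambda$-strongly monotone, and $T_i(y)=h_i(y)$. Put $\bv^*=\bh(y)$. The tuples $\bv^*$ and $\bv^n$ have mean zero. Fix $n$, write $\beta=\beta_n$, and let $\xi_i$ be the residual of client $i$'s local problem, so that $\|\xi_i\|\le\tau$. The update rules give
\[
T_i(z_i^n)=\xi_i+v_i^n+\beta(w^{n-1}-w^n),\qquad z_i^n-y=(w^n-y)+\frac{v_i^{n-1}-v_i^n}{\beta}.
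\]
Average the strong monotonicity inequalities between $z_i^n$ and $y$. Since mean-zero tuples are orthogonal to constant ones,
\[
\lambda\|\bz^n-y\|^2\le\langle\boldsymbol\xi,\bz^n-y\rangle+\frac1\beta\langle\bv^{n-1}-\bv^n,\bv^n-\bv^*\rangle+\beta\langle w^{n-1}-w^n,w^n-y\rangle.
\]
The first term on the right is at most $\frac{\tau^2}{2\lambda}+\frac\lambda2\|\bz^n-y\|^2$. For the other two, use $2\langle a-b,b-c\rangle\le\|a-c\|^2-\|b-c\|^2$. Multiplying by $2\beta$ and using $\|\bz^n-y\|\ge\|w^n-y\|$, we obtain
\[
(\beta^2+\lambda\beta)\|w^n-y\|^2+\|\bv^n-\bv^*\|^2\le\beta^2\|w^{n-1}-y\|^2+\|\bv^{n-1}-\bv^*\|^2+\frac{\beta\tau^2}{\lambda}.
\]
We have $\beta_{n+1}^2\le\beta_n^2+\lambda\beta_n$, because $2n+1\le3n$. The Lyapunov function $V_n=\beta_{n+1}^2\|w^n-y\|^2+\|\bv^n-\bv^*\|^2$ therefore obeys $V_n\le V_{n-1}+n\tau^2/3$. As $\lambda\|u-y\|=\|F(y)\|$, summation gives
\begin{equation}
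V_n\le\tfrac19\|F(y)\|^2+\|\bh-\bh(y)\|^2+\tfrac16n(n+1)\tau^2.
\label{eq:lyap}
\end{equation}
Take $n=N$, multiply by $9/(N+1)^2$, and take square roots.
\end{proof}

Next, we bound the effect of an error on the gradient at the following target.

\begin{lemma}\label{lem:squares}
For any $y,e\in\R^d$ and $\lambda>0$, the point $y'=J_\lambda(y+e)$ satisfies
\[
\|F(y')\|^2\le\|F(y)\|^2+\lambda^2\|e\|^2.
\]
\end{lemma}
\begin{proof}
Let $g=F(y)$ and $g'=F(y')$. Then $\lambda(y'-y)=\lambda e-g'$, and monotonicity gives $\langle g'-g,g'\rangle\le\langle g'-g,\lambda e\rangle$. Thus
\[
\|g'\|^2-\|g\|^2+\|g'-g\|^2=2\langle g'-g,g'\rangle\le\|g'-g\|^2+\lambda^2\|e\|^2.\qedhere
\]
\end{proof}

The two lemmas support each other. While the target has a small gradient, the old correction is accurate there and \textsc{Resolve} makes a small error. A small error, in turn, keeps the gradient at the next target small.

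\begin{lemma}\label{lem:phase}
Suppose $\bar x_t\in\cB$ and $\|F(\bar x_t)\|\le s$. Every trial with $N\ge N_*:=16\sqrt\ell\,(1+3\omega(s)/s)$ succeeds.
\end{lemma}
\begin{proof}
Let $\theta=s/(8\sqrt\ell)=4\tau$ and $y_k=J_{\lambda_k}(u_k)$. We prove by induction on $k=0,\dots,\ell$ that
\begin{equation}
\|F(y_k)\|^2\le\frac{s^2}{16}+4k\theta^2\qquad\text{and}\qquad\lambda_k\|u_{k+1}-y_k\|\le\theta.
\label{eq:induction}
\end{equation}
Assume \eqref{eq:induction} for all smaller indices. If $k=0$, then \eqref{eq:firm} gives $\|F(y_0)\|=\lambda_0\|u_0-y_0\|\le\lambda_0D=s/4$. If $k\ge1$, apply Lemma \ref{lem:squares} with $y=y_{k-1}$ and $e=u_k-y_{k-1}$, for which $\lambda_k\|e\|\le2\theta$. In both cases the first inequality in \eqref{eq:induction} follows, and hence $\|F(y_k)\|^2\le s^2/8$.

By \eqref{eq:firm} and the induction hypothesis,
\begin{equation}
\|y_k-x^*\|\le\|u_k-x^*\|\le D+\sum_{j<k}\frac{\theta}{\lambda_j}\le D+\frac{8\theta D}{s}\le2D.
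\label{eq:ball}
\end{equation}
So $y_k\in\cB$. Both $y_k$ and $\bar x_t$ are now eligible in \eqref{eq:modulus}, which gives $\|\bh-\bh(y_k)\|\le\omega(s)$. Lemma \ref{lem:resolve} then yields
\[
\lambda_k\|u_{k+1}-y_k\|\le\frac{s+3\omega(s)}{N_*}+2\tau=\theta.
\]
This completes the induction. The bound on $\|u_k-x^*\|$ in \eqref{eq:ball} now holds for all $k\le\ell+1$, so the trial is never abandoned. Since $\lambda_\ell\ge L$,
\[
\|F(u_{\ell+1})\|\le\|F(y_\ell)\|+L\theta/\lambda_\ell\le s/\sqrt8+s/8<s/2.\qedhere
\]
\end{proof}

\textbf{Completing the proof of Theorem \ref{thm:main}:} Whichever trial is accepted, the tests in the algorithm ensure that $\bar x_{t+1}\in\cB$ and $\|F(\bar x_{t+1})\|\le s_{t+1}$. Thus Lemma \ref{lem:phase} applies in every phase. The last value of $N$ tried is less than $2N_*$, so the values tried sum to less than $4N_*$. A trial takes at most $(\ell+1)N+1\le2\ell N$ rounds, and forming the corrections takes at most two. The phase therefore takes at most
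\[
128\,\ell^{3/2}\big(1+3\omega(s)/s\big)+2\le400\,\ell^{3/2}\big(1+\omega(s)/s\big)
\]
rounds. Sum over the phases, using $\ell\le\ell_\eps$. For convex $f$, we have $f(\hat x)-f(x^*)\le\|\nabla f(\hat x)\|\,\|\hat x-x^*\|\le4D\eps$. \qed

\textbf{Completing the proof of Theorem \ref{thm:linear}:} Strong monotonicity gives $\|\bar x_t-x^*\|\le\|F(\bar x_t)\|/\mu\le s_t/\mu$. The analysis of phase $t$ thus applies with initial point $\bar x_t$ and distance bound $s_t/\mu$. Here $\ell=\lceil\log_2(4\kappa)\rceil$, and the modulus on any ball is at most $2B_*s$. \qed

\section{Proof of Theorem \ref{thm:lower}: Lower Bound}\label{app:lower}
We take $\bar x_0=0$. The hard instance has a narrow valley, defined by a chain of constraints that alternate between two types of clients. We cap the forces in the chain to control the modulus, and we hide the chain among many copies to handle arbitrary queries.

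\textbf{The instance.} Let $a=\lfloor B/30\rfloor$, so that $a\ge2$ and $a\ge B/45$. Set
\[
q=1-\frac1a,\quad p=2a+1+2R,\quad n=p+2a,\quad\mu=\frac{3\eps}{D},\quad\Lambda=\frac L5,\quad\Gamma=5a\eps.
\]
Since $q^a\ge1/4$ and $p\le3a+2R$, the bound on $R$ implies
\begin{equation}
q^p\ge\frac{2^{-4R/a}}{64}\ge\frac{5B^2\eps}{64LD}\ge\frac{60a^2\eps}{LD}=\frac{4a^2\mu}{\Lambda}.
\label{eq:qp}
\end{equation}
Define $M\in\R^{(n-1)\times n}$ by $(My)_j=y_{j+1}-qy_j$. Its transpose is an isometry minus $q$ times an isometry, so its $n-1$ singular values lie in $[1/a,2]$. Its kernel is spanned by the unit vector $\nu$ proportional to $(1,q,\dots,q^{n-1})$. Let $\tilde\nu$ agree with $\nu$ on the first $2a+1$ coordinates and vanish elsewhere. From $\|\nu_{>j}\|^2=(q^{2j}-q^{2n})/(1-q^{2n})$ and $q^a\le e^{-1}$, we get
\begin{equation}
\langle\tilde\nu,\nu\rangle\ge1-e^{-4}\ge0.98,\qquad\|\nu_{>p}\|\ge q^p\sqrt{1-e^{-4}}\ge0.99\,q^p.
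\label{eq:nu}
\end{equation}

Let $M_1$ and $M_2$ consist of the odd and even rows of $M$. Put $k=\lceil50n(Q+1)q^{-2p}\rceil$ and $d=nk$. By \eqref{eq:qp}, $d$ is polynomial in $Q$ and $LD/\eps$. We use the Frobenius norm for the matrix variable $X\in\R^{n\times k}$, and $e_1$ denotes the first basis vector of $\R^k$. Let $\phi$ be the radial Huber function with $\phi(0)=0$ and $\nabla\phi(Y)=\min\{\Lambda,\Gamma/\|Y\|\}\,Y$. It is convex and $\Lambda$-smooth. Define
\[
g_i(X)=2\phi(M_iX)+\frac\mu2\|X\|^2-3\eps\langle\tilde\nu,Xe_1\rangle\quad(i=1,2),\qquad g=\frac{g_1+g_2}{2}.
\]
For an isometry $U:\R^{n\times k}\to\R^d$, half of the clients hold $g_1(U^\top x)$ and half hold $g_2(U^\top x)$. The rows of each $M_i$ are orthogonal and have squared norm at most $2$. So $g_i$ is $\mu$-strongly convex and smooth with constant $4\Lambda+\mu\le L$.

\begin{lemma}\label{lem:instance}
For every $U$, the instance has the properties listed in Theorem \ref{thm:lower}. Moreover, if $\|\nabla g(X)\|\le\eps$, then $\|X\|\le4\eps/\mu$ and $\|(Xe_1)_{>p}\|\ge0.9\,q^p\eps/\mu$.
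\end{lemma}
\begin{proof}
Let $P_i=\nabla\phi(M_iX)$, and let $P$ interleave the rows of $P_1$ and $P_2$. Then
\[
\nabla g(X)=M^\top P+\mu X-3\eps\,\tilde\nu e_1^\top.
\]
For a second point $X'$, convexity of $\phi$ gives $\langle M^\top(P-P'),X-X'\rangle\ge0$. Hence
\begin{equation}
\max\big\{\|P-P'\|/a,\ \mu\|X-X'\|\big\}\le\|\nabla g(X)-\nabla g(X')\|.
\label{eq:force}
\end{equation}
The corrections of the two client types are $\pm(M_1^\top P_1-M_2^\top P_2)$. Between $X$ and $X'$, they change by at most $2\|P-P'\|$. This is at most $2a\|\nabla g(X)-\nabla g(X')\|$ by \eqref{eq:force}, and at most $4\sqrt2\,\Gamma$ because $\|P_i\|\le\Gamma$. Thus $B_*\le2a\le B$ and $\omega(s)\le\min\{4as,30a\eps\}\le B\min\{s,\eps\}$. Also $\|\nabla g(0)\|\le3\eps$, so the minimizer has norm at most $3\eps/\mu=D$.

Now let $\|\nabla g(X)\|\le\eps$. Taking $X'=0$ in \eqref{eq:force} gives $\|X\|\le4\eps/\mu$ and $\|P\|\le4a\eps<\Gamma$. Neither cap is active, so $P=\Lambda MX$. Put $y=Xe_1$. The component of $y$ orthogonal to $\nu$ has norm at most $a\|My\|\le4a^2\eps/\Lambda$, which is at most $q^p\eps/\mu$ by \eqref{eq:qp}. Taking the inner product of $\nabla g(X)$ with $\nu e_1^\top$ gives $\mu\langle y,\nu\rangle\ge3\eps\langle\tilde\nu,\nu\rangle-\eps\ge1.94\eps$. By \eqref{eq:nu},
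\[
\|y_{>p}\|\ge(1.94\cdot0.99-1)\,q^p\eps/\mu\ge0.9\,q^p\eps/\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
Let $U$ be uniformly random, and let $\hat X=U^\top\hat x$ for the output $\hat x$ of the algorithm. On an extended probability space, there is a subspace $S\subset\R^k$, spanned by $n(Q+1)$ independent standard Gaussian vectors, that contains rows $p+1,\dots,n$ of $\hat X$.
\end{lemma}
\begin{proof}
In each round, process all queries of type-1 clients first, and then all queries of type-2 clients. Treat the output as one further query that needs no answer. We maintain an index $r$, initially $2a+1$, a subspace $S$, initially zero, and
\[
W=\{X:\text{all rows of }X\text{ lie in }S\}+\{ye_1^\top:\ y_j=0\text{ for }j>r\}.
\]
The \emph{history} consists of the random seed, the Gaussian matrices introduced below, and the restriction $U|_W$. We keep two invariants: the history determines all answers so far, and given the history, $U$ is uniform among the isometries that extend $U|_W$. Revealing $U$ on a larger subspace determined by the history preserves the second invariant. By the choice of $k$, $W$ is always a proper subspace.

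At the start of each type's turn, increase $r$ by one and reveal $U$ on the new $W$. Then $r$ is even during a type-1 turn and odd during a type-2 turn. The matrix $M_1^\top M_1$ couples only the pairs $(1,2),(3,4),\dots$, and $M_2^\top M_2$ couples only $(2,3),(4,5),\dots$. So during a type-$i$ turn, $W$ is invariant under $X\mapsto M_i^\top M_iX$. The gradient $\nabla g_i(X)$ is a linear combination of $M_i^\top M_iX$, $X$ and $\tilde\nu e_1^\top$. It therefore lies in $W$ whenever $X$ does.

Consider the next query $x$. Choose a unit vector $v\perp U(W)$, determined by the history, with $x\in U(W)+\R v$. Given the history, $U^\top v$ is uniform on the unit sphere of $W^\perp$. Put $Z=\chi\,U^\top v+Z'$. Here $\chi$ is a fresh chi variable with $\dim W^\perp$ degrees of freedom, and $Z'$ is a fresh standard Gaussian on $W$. Then $Z$ is a standard Gaussian matrix, independent of the history. Conditioning on $Z$ reveals about $U$ only its restriction to $W+\R Z$. Add the rows of $Z$ to $S$, and reveal $U$ on the new $W$, which contains the old $W$ and $Z$. Now $U^\top x\in W$, so the history determines both $g_i(U^\top x)$ and $U\nabla g_i(U^\top x)$. Both invariants are preserved.

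At the end, $r=p$ and $\hat X\in W$, so the rows of $\hat X$ beyond $p$ lie in $S$. At most $Q+1$ Gaussian matrices were used; if fewer, enlarge $S$ with fresh ones.
\end{proof}

\textbf{Completing the proof of Theorem \ref{thm:lower}:} Let $\Pi_S$ be the orthogonal projection onto $S$. Lemma \ref{lem:hide} gives $\|(\hat Xe_1)_{>p}\|\le\|\Pi_Se_1\|\,\|\hat X\|$. By Lemma \ref{lem:instance}, success then requires $\|\Pi_Se_1\|\ge q^p/5$. Since $\mathbb E\|\Pi_Se_1\|^2=n(Q+1)/k\le q^{2p}/50$, Markov's inequality bounds the probability of success by $1/2$. The same bound must hold for some fixed $U$. \qed

\textbf{Proof of Corollary \ref{cor:minimax}:} Admissibility gives $\bar\omega(s)\ge B_\eps\min\{s,\eps\}$ for all $s$. The lower bound follows from Theorem \ref{thm:lower} with $B=B_\eps/4$. For the upper bound, admissibility and Proposition \ref{prop:examples}(i) give $\omega(s)/s\le4B_\eps$ for $s\ge\eps$. Hence $\cH(\eps)\le\ell_\eps(1+4B_\eps)$, and Theorem \ref{thm:main} applies.

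It remains to check that the query budget is independent of $d$. Every call to \textsc{Resolve} has $u\in\cB$ and $\eps/(4D)\le\lambda\le2L$, and $N<2N_*$ with $\omega(s)\le6LD$. Thus \eqref{eq:center}, \eqref{eq:firm} and \eqref{eq:lyap} bound $V_n$ in terms of $L$, $D$ and $\eps$. The local residual at the point $w^{n-1}$ is at most $(L+\lambda)\|w^{n-1}-y\|+\sqrt m\,\|\bv^{n-1}-\bv^*\|$. Gradient descent from that point therefore meets the tolerance in a number of steps bounded in terms of $m$, $L$, $D$ and $\eps$. \qed

\section{Proof of Theorem \ref{thm:local}: Local Steps and Contacts}\label{app:local}
Lemma \ref{lem:phase} uses \textsc{Resolve} only through \eqref{eq:resolve}. We give two other procedures with that guarantee. Fix a call with arguments $(u,\lambda,N)$, let $y=J_\lambda(u)$, and set $\Lambda=N^2\lambda$. Define
\[
E_i(w)=\min_z\Big\{f_i(z)-\langle h_i,z\rangle+\frac\Lambda2\|z-w\|^2\Big\},\qquad\Psi(w)=\frac1m\sum_iE_i(w)+\frac\lambda2\|w-u\|^2.
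\]
The Moreau envelope $E_i$ is convex and $\Lambda$-smooth. Its gradient is $\Lambda(w-z_i(w))$, where $z_i(w)$ attains the minimum.

\begin{lemma}\label{lem:bias}
The minimizer $w^\circ$ of $\Psi$ satisfies $\lambda\|w^\circ-y\|\le(\|F(y)\|+\|\bh-\bh(y)\|)/(2N)$.
\end{lemma}
\begin{proof}
Let $a_i=F_i(y)-h_i$ and $b_i=\nabla E_i(w^\circ)$. Their averages are $\lambda(u-y)$ and $\lambda(u-w^\circ)$. The monotone map $F_i-h_i$ takes the value $a_i$ at $y$ and the value $b_i$ at $w^\circ-b_i/\Lambda$. Averaging over $i$,
\[
0\le\langle\mathbf b-\mathbf a,\,w^\circ-y-\mathbf b/\Lambda\rangle=-\lambda\|w^\circ-y\|^2+\frac{\langle\mathbf a-\mathbf b,\mathbf b\rangle}{\Lambda}\le-\lambda\|w^\circ-y\|^2+\frac{\|\mathbf a\|^2}{4\Lambda}.
\]
It remains to note that $\|\mathbf a\|\le\|F(y)\|+\|\bh-\bh(y)\|$.
\end{proof}

Consequently, any $w$ with $\lambda\|w-w^\circ\|\le2\tau$ satisfies \eqref{eq:resolve}. We record bounds that hold in every call, including calls in failed trials. Since $u,\bar x_t\in\cB$, \eqref{eq:firm} and \eqref{eq:center} give $\|u-y\|\le4D$, $\|F(y)\|\le4LD$ and $\|\bh-\bh(y)\|\le8LD$. Also $s/(4D)\le\lambda\le2L$. By Lemma \ref{lem:bias}, $\lambda\|u-w^\circ\|\le14LD$. Finally, $\omega(s)\le6LD$ implies $\log N_*=O(\ell)$.

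\textbf{Establishing part (a):} Run Nesterov's method on $\Psi$ from $u$, with $C=N^2+1$ and one round per iteration. At a query point $w$, client $i$ solves the problem defining $E_i(w)$ to gradient norm $\tau'=\tau/(4\sqrt C)$. This determines $\nabla E_i(w)$ to within $\tau'$. By \eqref{eq:agd}, $O(N\ell)$ iterations give $\lambda\|w-w^\circ\|\le2\tau$.

The same inequality keeps all iterates, and hence all query points, within distance $2^{O(\ell)}D$ of $\bar x_t$. At $z=w$, the local gradient $F_i(w)-F_i(\bar x_t)+F(\bar x_t)$ thus has norm at most $2^{O(\ell)}\tau'$. The local condition number is $1+L_i/\Lambda$, so Nesterov's method solves the local problem with $O(\ell\sqrt{1+L_i/\Lambda})$ gradients. One call therefore costs client $i$ a total of $O(\ell^2(N+\sqrt{L_i/\lambda}))$ gradients. A phase has $O(\ell)$ trials, each with at most $\ell+1$ calls, and all have $N<2N_*$ and $\lambda\ge s/(4D)$. Summing over the phases proves (a).

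\textbf{Establishing part (b):} Run Katyusha on $\Psi$ from $u$. Each component gradient costs one contact. By strong convexity and Markov's inequality, $O((m+\sqrt m\,N)(\ell+\log N))$ contacts give $\lambda\|w-w^\circ\|\le2\tau$, except with conditional probability at most $1/(4(\ell+1))$. By Lemma \ref{lem:phase} and a union bound, each trial with $N\ge N_*$ succeeds with conditional probability at least $3/4$. The $j$-th trial after the first such one is reached with probability at most $4^{-j}$, and its cost bound is larger by a factor $O((1+j)2^j)$. The expected cost of the phase is therefore $\tilde O(m+\sqrt m\,N_*)$, including the corrections and tests. Summing over the phases proves (b).

For restarted phases, use $D=s_t/\mu$ and $\omega(s)\le2B_*s$ in both arguments. \qed

\section{Proof of Theorem \ref{thm:hybrid}: Relative Hessian Similarity}\label{app:hybrid}
Let $\lambda=\max\{\mu,\delta/B\}\le L$. Given $u$, add $\frac\lambda2\|\cdot-u\|^2$ to every $f_i$. This leaves the corrections unchanged. The new average gradient $F^u(x)=F(x)+\lambda(x-u)$ is $2L$-Lipschitz and $\mu$-strongly monotone. By monotonicity of $F$,
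\[
\|F^u(x)-F^u(y)\|\ge\max\big\{\|F(x)-F(y)\|,\ \lambda\|x-y\|\big\}.
\]
The regularized instance therefore has centered dissimilarity at most $2B$.

Run $t=\lceil\log_2(1+4\kappa)\rceil$ phases of restarted \alg\ on this instance, starting from $u$. By Theorem \ref{thm:linear}, this takes $O(B\log^{5/2}(2\kappa))$ rounds and returns $x$ with
\[
\|F^u(x)\|\le2^{-t}\|F^u(u)\|\le2^{-t}\big(\|F^u(x)\|+2L\|x-u\|\big).
\]
Rearranging gives $\|F^u(x)\|\le\frac\mu2\|x-u\|\le\frac\lambda2\|x-u\|$. We have thus implemented the oracle of the accelerated proximal point method. After $k=\lceil4\sqrt{\lambda/\mu}\,\rceil$ calls,
\[
\frac\mu2\|x_k-x^*\|^2\le\frac{2\lambda}{k^2}\|x_0-x^*\|^2\le\frac\mu8\|x_0-x^*\|^2.
\]
Since $B\sqrt{\lambda/\mu}=\max\{B,\sqrt{B\delta/\mu}\}$, the theorem follows. \qed

\end{document}
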